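# Difficulty Adjustment vs. Deferred Rewards: When Can a Minority Coin Coexist under Automatic Mining?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof-of-work coins that share hardware compete for miners who switch automatically to the better-paying coin. Kwon, Kim, Shin and Kim argued that this drives loyal miners out of the less valued coin, and that a rival can cause it deliberately through its difficulty algorithm. We show that the less valued coin can defend itself by changing *when* it pays.

Our model has infinitesimal risk-neutral miners who do not discount, honest publication and timestamps, an arbitrarily small committed faction, and a bounded price and rival difficulty. Protocols can read both chains but not the price.

We first consider all protocols that pay for a block on the spot and keep their block and coin schedules. If the price is exogenous with volatility $\sigma$, automatic miners are plentiful and the rival's difficulty is not low, each of them underpays by $\Omega(\sigma)$ at least half of the time. We then give a *stream rule*, which issues coins exactly on schedule and shares them among past block finders. For every price process, it has an equilibrium in which a hash earns exactly the same on both coins at every instant, provided that automatic miners can supply the required allocation. Against a rival of constant difficulty, we characterize all protocols with this property that read only their own chain.

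The stream rule also gives guarantees in *every* equilibrium. If the relative price stays at least $k_-$, any mining power below $k_-/(1+k_-)$ can stay loyal at an arbitrarily small loss, provided that no other miners accept a loss. This holds against any rival difficulty algorithm that throttles itself when a fixed number of blocks ahead of schedule.

## I. Introduction

Bitcoin (BTC) and Bitcoin Cash (BCH) can be mined with the same machines. Kwon et al. [1] studied *fickle* miners, who change coins when a difficulty changes, and *automatic* miners, who also react to prices. They concluded that if the relative price of the smaller coin is $k$, automatic mining by a fraction $k$ of all power leaves that coin with no loyal miners except its own faction.

They also argued that the larger coin can provoke this outcome, and that a new difficulty algorithm cannot prevent it. Their remedies were drastic: incompatible hardware, merged mining, a higher price or more inflation, or abandoning proof-of-work. We ask whether a minority coin can keep its miners while retaining its hardware and issuance schedule, without being told its own price.

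**The limits of difficulty adjustment.** A coin that pays on the spot is posting a price for hashes. It learns that this price is wrong only through block arrivals, whereas miners learn it at once. We turn this delay into two lower bounds under volatile exogenous prices. They cover real-time algorithms, variable rewards and algorithms that watch the rival chain.

**Deferred rewards.** Under the stream rule, a block earns a stake in the coin's future issuance, and later blocks dilute that stake. If the price doubles and mining power doubles, each coin received is worth twice as much, but the stake is diluted twice as fast. The two effects cancel exactly. Stakes are measured in the rival coins that the miner gave up, so changes in the rival's difficulty cancel as well.

**Other equilibria.** Deferred rewards depend on what miners do later, so pessimistic expectations could be self-fulfilling. We therefore also prove bounds for all history-dependent equilibria.

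In the model of Section IV, our contributions are the following.

1. Spot protocols that keep their schedules underpay by $\Omega(\sigma)$ at least half of the time, if the price has volatility $\sigma$, automatic miners are plentiful and the rival's difficulty is at least $1/2$ (Theorem V.1).
2. The stream rule sustains exact coexistence for every price process, whenever automatic miners can supply the allocation (Theorem V.4). For constant rival difficulty, we characterize the own-chain protocols that do so (Theorem V.5).
3. Suppose that the supply of power has elasticity at most $\eta$ and payments are deferred long enough. Then the equilibrium is unique for exogenous prices and constant rival difficulty (Theorem V.6). In an explicit market with $\eta\sigma\le1$, it deviates from market clearing by at most $18\sigma^2$. Every spot protocol paying at least $1/10$ coin per block deviates by at least $\sqrt{\eta\sigma}/25$ in root mean square over an initial window (Corollary VI.1).
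4. Against any rival whose issuance is suitably bounded, loyal power approaching $k_-/(1+k_-)$ can be protected in every equilibrium, at an arbitrarily small loss (Theorem VII.2). Here $k_-$ is the lowest price, and no other miners accept a loss.

## II. Preliminary

### A. Difficulty adjustment

A miner's chance of finding a block is proportional to its power and inversely proportional to the *difficulty*. Bitcoin revises its difficulty every 2016 blocks. Other coins revise it after every block, and *real-time* algorithms lower it while the network is waiting for a block. In all these designs, the reward for a block is settled when it is found.

### B. Coexistence

Let $A$ be the more valued coin and $B$ the less valued one. Suppose that each difficulty equals the power on that coin. Then both coins pay the same per hash exactly when $B$ has the share $k/(1+k)$. This is the coexistence point of [1]. We call a miner *loyal* if it mines $B$ at all times.

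## III. Related work

Meshkov et al. [2] introduced coin hopping, and Spiegelman et al. [3] studied better-response learning among coins. Bissias et al. [4] proved that cautious miners converge to the coexistence allocation at a stable price, while fully greedy miners oscillate. Noda et al. [5] and Kawaguchi and Noda [6] related the stability of particular difficulty algorithms to the elasticity of hash supply.

Proposed remedies include exponential adjustment [7], [8] and real-time targeting [9], [10]. These pay on the spot. Bonded Mining [11] penalizes miners who break collateralized commitments, and it requires a minimum miner size. The stream rule needs neither commitments nor identities.

The closest antecedents of our rule are Rosenfeld's hopping-proof pool methods [13]. Geometric decay of claims, and decay measured in units of later work, are his ideas. A pool's income is proportional to its work, so his methods pay the same per hash at any hash rate. We apply the decay to income that is proportional to *time*. Pay per hash then falls as power enters, which is what determines the allocation between coins.

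Bitcoin-NG [14] pays a leader fees until it is replaced, and FruitChains [15] shares rewards over a window. A rent that lasts until the next entrant arrives is also the basis of the Aghion–Howitt growth model [16], where self-fulfilling cycles occur.

To our knowledge, earlier work gives neither exact coexistence under arbitrary prices nor a guarantee for loyal miners in all equilibria against a hostile coin. Our second lower bound uses the standard change-of-measure method.

## IV. Model

### A. Notation and assumptions

**Assumption 1 (Mining).** Time is measured in target block intervals and divided into rounds of length $\delta\le 1/100$. Total power is 1. If power $h$ mines $B$, a round produces

- a $B$-block with probability $q=h\delta/D_B$,
- an $A$-block with probability $(1-h)\delta/D_A$,
- and otherwise no block.

Blocks are published at once with correct timestamps. The *ledger* is the sequence of outcomes so far, including empty rounds. The difficulties are arbitrary functions of the ledger with $D_B\ge\delta$ and $\delta\le D_A\le\bar D$.

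**Assumption 2 (Price).** An $A$-block pays one coin of $A$, which is our unit of value. A coin of $B$ has price $k\in[k_-,k_+]$, where $k_->0$. A *state* $x$ consists of the ledger and all prices up to the current one. The law of the next price may depend on the state and on the outcome of the round. We write $x'$ for the next state. All functions of the state are measurable.

A *protocol* for $B$ specifies $D_B$ and the nonnegative payments made to block finders at the end of each round. These are functions of the ledger only. A payment is valued at the price of the round in which it is made, without discounting.

### B. Payoffs and equilibrium

Fix an allocation $h(x)$ for all states. The *offer* at $x$ is the expected value of a hash on $B$ divided by that of a hash on $A$:
$$z(x)=\frac{D_A}{D_B}\,\mathbb E\big[\text{total value paid for the block}\ \big|\ \text{a $B$-block is found at }x\big].$$

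**Assumption 3 (Miners).** Miners are infinitesimal and observe the state. Each has a threshold. It mines $B$ if the offer is above the threshold, mines $A$ if it is below, and may do either at equality. Let $S(z)$ be the power with threshold at most $z$, and $S(z^-)$ the power with threshold below $z$. A faction of power $\ell>0$ has threshold $-\infty$.

An automatic miner has threshold 1. A threshold slightly below 1 describes a miner who tolerates a small loss to stay with $B$.

**Definition IV.1.** An allocation is an *equilibrium* if $S(z(x)^-)\le h(x)\le S(z(x))$ at every state.

The *parity share* is
$$\kappa=kD_A.$$
It is the power at which one coin of $B$ per unit time pays the same per hash as $A$. If $D_A=1-h$, the equation $h=\kappa$ gives $h=k/(1+k)$.

The *clearing point* $(z^*,h^*)$ is the unique pair with $S(z^{*-})\le h^*\le S(z^*)$ and $h^*z^*=\kappa$. We measure the distance from it by the *load*
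$$\lambda=\frac{hz}{\kappa}=\frac{h}{h^*}\cdot\frac{z}{z^*}.\tag{1}$$
In equilibrium the two factors lie on the same side of 1, so $\lambda=1$ exactly at the clearing point.

### C. Two kinds of protocol

**Definition IV.2.** A *spot protocol* pays $R>0$ coins for a block when it is found, and nothing later. The reward $R$ may depend on the ledger.

**Definition IV.3.** The *stream rule* has parameters $L\ge2$ and $K\ge k_+$, and we put $W=LK$. It may use any difficulty algorithm with $D_B\le KD_A$.

- Accounts hold *stakes* that sum to 1. The initial stakes are arbitrary.
- In every round, $\delta$ coins are issued in proportion to the stakes held at the start of the round.
- When a $B$-block is found, all stakes are multiplied by $1-\theta$, and the finder receives the stake
$$\theta=\frac{D_B}{WD_A}\le\frac1L.$$

The rule issues exactly one coin per unit time, whatever the miners do.

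## V. Game analysis

### A. Spot protocols

The price is *exogenous* if its evolution does not depend on block outcomes. An exogenous price is *$\sigma$-volatile at $x$ up to time $\tau$* if, for each positive multiple $t\le\tau$ of $\delta$, the conditional law of $\log k$ at time $t$ after $x$ has density at most $1/(\sigma\sqrt t)$.

For example, let $\log k$ be a Brownian motion of volatility $\sigma$, reflected in an interval of length at least $5\sigma$. This price is $\sigma$-volatile at every state up to time 1.

**Theorem V.1.** *Suppose that at every state the price is $\sigma$-volatile up to time 1, $D_A\ge1/2$, and $\kappa\le\rho S(1)$. Take any spot protocol and any equilibrium in which $B$ asymptotically produces at most one block and one coin per unit time in expectation. For every $y\ge0$ and every positive multiple $s\le1$ of $\delta$,*
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}\Pr[z_t<e^{-y}]\ \ge\ 1-\rho-3s-\frac{y}{\sigma\sqrt s}.$$

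Taking $y=0$ and $s=\delta$ shows that all automatic miners are absent for at least a fraction $1-\rho-3\delta$ of the time. If $\rho\le1/10$, taking $s\in[0.02,0.03]$ shows that $z<e^{-\sigma/25}$ at least half of the time.

Diverse thresholds soften these swings but do not remove them. A continuous $S$ has *elasticity at least $\eta$* if $S(z')/S(z)\ge(z'/z)^\eta$ whenever $0<z<z'$ and $\ell<S(z)\le S(z')<1$.

**Theorem V.2.** *Let $S$ have elasticity at least $\eta$, with $0<\eta\sigma\le1$. Suppose that $D_A\ge1/2$ and $2\ell<h^*\le1/4$ at every state, and that the price is $\sigma$-volatile at $x$ up to time $\tau=1/(\eta\sigma)$. Put $n=\lfloor\tau/\delta\rfloor$. Starting from $x$, the equilibrium of every spot protocol with $R\ge1/10$ satisfies*
$$\frac1{n+1}\sum_{t=0}^n\mathbb E(\lambda_t-1)^2\ \ge\ \frac{\eta\sigma}{625}.$$

Both proofs are in Appendix A.

### B. Exact coexistence

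**Lemma V.3.** *Under the stream rule, offers are bounded for every allocation $h\ge\ell$. If the price takes finitely many values, an equilibrium exists for every $S$.*

**Theorem V.4.** *Suppose that $S(1^-)\le\kappa\le S(1)$ at every state. Under the stream rule, for every price process,*
$$h=kD_A$$
*is an equilibrium, and $z=1$ at every state.*

*If in addition $k$ is constant and $A$ asymptotically produces at most one block per unit time in expectation, the long-run average of $\mathbb Eh$ is at least $k/(1+k)$.*

If everyone outside the faction mines automatically, the hypothesis is just $\ell\le kD_A\le1$. Within this range the price may crash and either difficulty may jump, and a loyal miner still loses nothing. No switching strategy gains anything.

The next result shows that the form of the rule is forced. Let $D_A$ be constant, with $\ell\le k_-D_A<k_+D_A<1$. Consider protocols that read only the history of $B$, meaning the record of which rounds had a $B$-block. Call such a protocol *exact* if, for every price process, the allocation $h=\kappa$ gives $z=1$ at every state.

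**Theorem V.5.** *Such a protocol is exact if and only if each block can be assigned a credit $Q\ge0$, depending only on the history of $B$, with the following properties.*

1. *The block is paid nothing in the round in which it is found, and its credit starts at $D_B/D_A$.*
2. *Its payment $P$ in each later round does not depend on that round's outcome.*
3. *Its credit falls by $PD_B/(\delta D_A)$ if that round has a $B$-block, where $D_B$ is the current difficulty. Otherwise its credit is unchanged.*
4. *Its expected credit tends to zero under $h=\kappa$, for every price process.*

An exact protocol therefore treats each block as a debt, pays for it as time passes, and retires it against later work. It can choose only the order and speed of repayment. The stream rule retires all debts at a common rate, with $Q$ equal to $W$ times the stake. The proofs for this subsection are in Appendix B.

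### C. Other equilibria

If a positive mass of miners has threshold exactly 1, no protocol can make an equilibrium with $z\equiv1$ unique. Those miners can be reassigned in the first round without changing any offer.

Uniqueness is possible when thresholds are dispersed. Say that $S$ has *elasticity at most $\eta$* if $S(z')/S(z)\le(z'/z)^\eta$ for all $0<z<z'$. Write $F(z)=zS(z)$.

**Theorem V.6.** *Let $S$ have elasticity at most $\eta$, and use the stream rule with $L\ge2(\eta+1)$.*

1. *If the price is exogenous and $D_A$ is constant, there is exactly one equilibrium. It depends only on the price history, and not on the ledger or on the difficulty algorithm of $B$.*
2. *In general, let $0\le\gamma\le1/3$ and $\zeta_\pm=F^{-1}((1\pm\gamma)\kappa)$. Suppose that the expected one-round change of each $\zeta_\pm$ has absolute value at most $\gamma\delta k_-/W$, both given a $B$-block and given none, at every state and for every allocation. Then $|\lambda-1|\le\gamma$ at every state of every equilibrium.*

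The error in part 2 depends only on the drift of the clearing offer, whereas the error in Theorem V.2 is caused by volatility. The proof is in Appendix C.

## VI. Application to a volatile market

We compare the two kinds of protocol in one market. Its price is centered at $0.05$, the BCH/BTC ratio used in [1]. Let $Z$ be a standard Brownian motion started at 0, and set
$$D_A=1,\qquad k=\tfrac1{20}e^{\tanh(\sigma Z)},\qquad \ell=\tfrac1{200},\qquad S(z)=\min\{1,\max\{\ell,z^\eta/20\}\}.$$
Assume $\eta\ge1$ and $0<\sigma\le\min\{1/10,1/\eta\}$.

**Corollary VI.1.** *In this market, every spot protocol with $R\ge1/10$ has root-mean-square load error at least $\sqrt{\eta\sigma}/25$ over the initial window of Theorem V.2. The stream rule with $K=e/20$ and $L=2(\eta+1)$ has a unique equilibrium, in which*
$$|\lambda-1|\le18\sigma^2\quad\text{at every state.}$$

At $\eta=1/\sigma$, the error of every such spot protocol is at least a constant, while that of the stream rule tends to zero quadratically in $\sigma$. The proof is in Appendix C.

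## VII. Broader implications: a hostile rival

We now let $A$ choose its difficulty algorithm in order to injure $B$. It may watch $B$'s chain, flood $B$ with miners, lure them back, or threaten to do either. We only limit how much it inflates its own coin.

Say that $A$ has *envelope $(a,\Delta)$*, with $a\ge1$, if
$$\mathbb E[\text{number of $A$-blocks in the next $T$ rounds}]\le a\delta\,\mathbb ET+\Delta$$
from every state and for every bounded stopping time $T$.

The *lead* $b$ of $A$ starts at 0 and evolves by $b'=\max\{0,b+\mathbf 1_A-\delta\}$, where $\mathbf 1_A$ indicates an $A$-block.

**Lemma VII.1.** *Let $\beta\ge0$, and suppose that $D_A\ge1$ whenever $b\ge\beta$. Then, for every allocation and every $a>1$, $A$ has envelope $\big(a,\ \beta+1+\frac1{4(a-1)}\big)$.*

**Theorem VII.2.** *Let $m=S(1^-)$ be the total power of the miners willing to mine $B$ at some loss. For every price process, every equilibrium of the stream rule has the following properties.*

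1. *If $m\le\kappa$ at every state, then $z\ge1-1/L$ at every state.*
2. *If $A$ has envelope $(a,\Delta)$ and $m\le k_-/(a+k_-)$, then*
$$z\ge1-\frac{1+\Delta}{L}\quad\text{at every state.}$$

*Every miner whose threshold is below the applicable bound is loyal.*

Both proofs are in Appendix D.

Fix $m<k_-/(1+k_-)$, a lead limit $\beta$ and any positive tolerance for losses. A single choice of $L$ then keeps miners of total power $m$ with that tolerance loyal, against all rivals covered by Lemma VII.1. The choice does not depend on volatility. Under the hypotheses of Theorem V.1 with $\rho\le1/10$, a spot protocol loses every miner with threshold at least $e^{-\sigma/25}$ for half of the time or more.

At a constant price, the share $k/(1+k)$ cannot be improved. If power $m$ is loyal, $A$ can set $D_A=1-m$ without running ahead of schedule in expectation. Offers of at least $z$ then commit $B$ to a value of at least $mz/(1-m)$ per unit time. A coin that keeps its issuance schedule and has bounded unpaid obligations can afford only $k$.

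## VIII. Discussion

**Implementation.** A cumulative dilution factor and a cumulative payout index determine all balances, so each block needs a constant number of arithmetic operations. The difficulty $D_A$ can be verified from $A$'s headers, which we assume are relayed promptly. A difficulty algorithm is still needed to space blocks, but it no longer sets the pay per hash.

**Delay.** In the exact equilibrium at a constant price, the mean wait for payment is $LK/k$ block intervals. For $L=144$, $K=2k$ and ten-minute blocks, this is two days. We have not priced the interest or risk of that wait. Miners must also value their stakes correctly, which is harder than reading a posted reward.

**Scope.** Like [1], we treat miners as infinitesimal. A large miner would take the dilution of its own stake into account and could manipulate difficulties [12]. We do not analyze this, nor block withholding or false timestamps. Loyal miners also do not protect a coin against an attacker who has more power than they do.

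## IX. Conclusion

Kwon et al. argued that difficulty adjustment cannot protect a minority coin from automatic mining. Our lower bounds support this for spot protocols under volatile prices. In the same model, deferred rewards sustain exact coexistence whenever automatic miners can supply it. They also bound the loss of loyal miners in every equilibrium against a rival with limited issuance. Extending these guarantees to large miners who can withhold blocks remains open.

## Appendix A. Proofs of Theorems V.1 and V.2

For a spot protocol, put $\hat h=D_B/R$. This is a function of the ledger, and
$$z=\kappa/\hat h,\qquad\lambda=h/\hat h.$$
The expected number of coins issued in a round is $\delta\lambda$.

**Proof of Theorem V.1.** If $z>1$, then $h\ge S(1)$, so $\lambda\ge1/\rho$. By the coin schedule, the upper limit of the expected fraction of such rounds is at most $\rho$.

Let $j=s/\delta$. In expectation, $A$ produces at most two blocks per unit time, and $B$ asymptotically produces at most one. Hence the probability that rounds $t-j,\dots,t-1$ contain a block is asymptotically at most $3s$ on average over $t$.

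Condition on the state at round $t-j$. If those $j$ rounds are empty, the ledger at round $t$ is determined, so $z_t$ is a known multiple of $k_t$. The probability that they are empty and $z_t\in[e^{-y},1]$ is therefore at most $y/(\sigma\sqrt s)$. These three events cover the event $z_t\ge e^{-y}$. ∎

**Proof of Theorem V.2.** Let $J$ be the left-hand side, and suppose that $J<\eta\sigma/625$.

*First step: a reference process.* Put $\tilde h=\min\{\hat h,1/2\}$. We claim that
$$|h-\tilde h|\le|\lambda-1|.$$
This is immediate if $\hat h\le1/2$. Otherwise $z<\kappa/h^*=z^*$, so $h\le h^*\le1/4$ and $\lambda\le1/2$. Then $|h-\tilde h|\le1/2\le|\lambda-1|$.

Let $\mathbb P$ be the true law from $x$. Let $\mathbb Q$ have the same price process, with $B$-block probability $\delta/R$ and $A$-block probability $(1-\tilde h)\delta/D_A$. These probabilities depend only on the ledger. So under $\mathbb Q$, the ledger is independent of the prices.

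*Second step: the two laws are close.* The true $B$-block probability is $\lambda\delta/R$. The $\chi^2$-divergence between the two outcome laws in a round is at most
$$\Big(10\delta+4\delta+\frac{(12\delta)^2}{1-12\delta}\Big)(\lambda-1)^2\le16\delta(\lambda-1)^2.$$
The three terms come from a $B$-block, an $A$-block and an empty round. Relative entropy is at most $\chi^2$-divergence, so over the window the chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le16\delta(n+1)J\le16.16\,\tau J<0.026.$$
By Pinsker's inequality, the total variation distance is below $0.12$.

*Third step: anti-concentration.* Let $r=\sqrt{\eta\sigma}/13$. If $|\lambda-1|\le r$, then (1) gives $|h/h^*-1|\le r$, so $\ell<h<1$.

Fix a ledger. Any two prices $k<k'$ that both give $|\lambda-1|\le r$ satisfy
$$(k'/k)^\eta\le\frac{1+r}{1-r}\le e^{2.2r}.$$
Thus $\log k$ must lie in an interval of length $2.2r/\eta$ determined by the ledger. For $n/2\le t\le n$ we have $t\delta\ge0.49\tau$, so
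$$\mathbb Q[|\lambda_t-1|\le r]\le\frac{2.2r}{0.7\,\eta\sigma\sqrt\tau}<\frac14.$$
Hence $\mathbb P[|\lambda_t-1|>r]\ge0.63$ for at least half of the rounds. This gives $J\ge0.315r^2>\eta\sigma/625$, a contradiction. ∎

## Appendix B. Proofs of Lemma V.3 and Theorems V.4 and V.5

**Proof of Lemma V.3.** Start at $x$. Let $\mathbf 1_{B,s}$ indicate a $B$-block in round $s$, and let
$$G_t=\prod_{s<t}(1-\theta_s\mathbf 1_{B,s})$$
be the fraction of a stake that survives $t$ rounds. Define
$$v(x)=\frac{\delta}{W}\,\mathbb E_x\sum_{t\ge0}G_tk_t.$$
A unit stake at $x$ is worth $Wv(x)$. The expected dilution in a round is
$$q\theta=\frac{h\delta}{WD_A}\ge\varepsilon:=\frac{\ell\delta}{W\bar D}.\tag{2}$$
Hence $\mathbb EG_t\le(1-\varepsilon)^t$ and $\delta k_-/W\le v\le k_+\bar D/\ell$.

Since $\theta W=D_B/D_A$, the offer is
$$z(x)=\mathbb E[v(x')\mid B\text{-block}],$$
which is bounded. Writing $w(x)=\mathbb E[v(x')\mid\text{no $B$-block}]$, we have
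$$v=\frac{\delta k}{W}+q(1-\theta)z+(1-q)w.\tag{3}$$
For a fixed allocation, the right-hand side is a contraction in $v$ by (2). So $v$ is the only bounded solution of (3).

With finitely many prices, the set $X$ of states is countable. Each $z(x)$ is a uniform limit of polynomials in finitely many coordinates of $h\in[\ell,1]^X$, so it is continuous in the product topology. The correspondence
$$h\mapsto\prod_x[S(z(x)^-),S(z(x))]$$
has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which is an equilibrium. ∎

**Proof of Theorem V.4.** If $h=kD_A$, then $q\theta=\delta k/W$, so $v\equiv1$ solves (3). Hence $z\equiv1$, and the hypothesis is exactly the equilibrium condition.

For constant $k$, the block rate of $A$ is $(1-h)/D_A=k(1/h-1)$. The long-run average of $\mathbb E[1/h]$ is therefore at most $(1+k)/k$. Jensen's inequality gives the claim. ∎

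**Proof of Theorem V.5.** Under $h=\kappa$, a $B$-block has probability $kp$, where $p=\delta D_A/D_B$. This probability lies strictly between 0 and 1.

Suppose that properties 1–3 hold. The expected fall in a block's credit in a round is $kp\cdot P/p=kP$, which is the value of its payment. Its total expected value is thus $D_B/D_A-\lim_t\mathbb EQ_t$. So, given properties 1–3, exactness is equivalent to property 4.

It remains to derive properties 1–3 from exactness. Fix a block, and let $c_0$ be the history just after it is found. Consider prices that are deterministic functions $k(\cdot)$ of the history. For $c$ equal to or extending $c_0$, let $Q_k(c)$ be the expected value of the block's remaining payments. It is finite, because $c$ has positive probability given $c_0$. It depends only on the prices at $c$ and its extensions.

Change the price function at $c$ and its extensions only. The block's total value changes by $\Pr[c\mid c_0]$ times the change in $Q_k(c)$. Exactness fixes that total at $D_B/D_A$. Hence $Q_k(c)=Q(c)$ does not depend on the price function.

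If the block is paid $P_*$ when it is found at price $k$, then $kP_*+Q(c_0)=D_B/D_A$ for every $k\in[k_-,k_+]$. This gives property 1.

At a later round with history $c$, let $P_1,Q_1$ be the payment and the next credit if a $B$-block is found, and $P_0,Q_0$ if not. For every $k\in[k_-,k_+]$,
$$Q(c)=kp\,(kP_1+Q_1)+(1-kp)(kP_0+Q_0).$$
Comparing the coefficients of $k^2$, $1$ and $k$ gives $P_1=P_0$, $Q_0=Q(c)$ and $Q_1=Q(c)-P_0/p$. These are properties 2 and 3. ∎

## Appendix C. Proofs of Theorem V.6 and Corollary VI.1

The elasticity bound makes $S$ continuous on $(0,\infty)$, so $h=S(z)$ in equilibrium. For $0<z<z'$ it gives $F(z)\ge F(z')(z/z')^{\eta+1}$. Monotonicity and Bernoulli's inequality then yield
$$\ell(z'-z)\le F(z')-F(z)\le(\eta+1)S(z')(z'-z).\tag{4}$$
Define
$$\Psi_x(\zeta)=\zeta+\frac{\delta k}{W}-\frac{\delta F(\zeta)}{WD_A}.$$
We have $\delta/(WD_A)=\theta\delta/D_B\le1/L$. By (4), $\Psi_x$ is nondecreasing and $(1-\varepsilon)$-Lipschitz on $[0,\infty)$, with $\Psi_x(0)=\delta k/W$.

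For a bounded positive function $\zeta$ of the state, put $f(x)=\Psi_x(\zeta(x))$. Call $\zeta$ a *lower barrier* if, at every $x$, the expectation of $f(x')$ is at least $\zeta(x)$ both given a $B$-block and given none. An *upper barrier* satisfies the reverse inequalities.

**Lemma C.1.** *In an equilibrium, if $\zeta_-$ is a lower barrier, $\zeta_+$ is an upper barrier and $F(\zeta_+)\le2F(\zeta_-)$, then $\zeta_-\le z\le\zeta_+$ at every state.*

*Proof.* Replacing $w$ by a number $u$ turns the right-hand side of (3) into
$$u+\frac{\delta k}{W}-\frac{\delta}{WD_A}\,S(z)\Big[z+\frac{u-z}{\theta}\Big].\tag{5}$$

*Lower bound.* Write $\zeta=\zeta_-$ and $\mu=\inf v/f>0$, and suppose that $\mu<1$. At any state, $z,w\ge u:=\mu\zeta$, so $v$ is at least (5).

Put $y=z/u\ge1$. Since $1/\theta\ge L\ge\eta+1$, the bracket in (5) is at most
$$u\big(1-\eta(y-1)\big)\le uy^{-\eta}.$$
Also $S(z)y^{-\eta}\le S(u)$. So $S(z)$ times the bracket is at most $F(u)\le\mu F(\zeta)$. It follows that
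$$v\ge\mu f+(1-\mu)\delta k_-/W$$
at every state. Since $f$ is bounded, this contradicts the definition of $\mu$. Thus $v\ge f$, and so $z\ge\zeta_-$.

*Upper bound.* Write $\zeta=\zeta_+$ and $M=\sup(v-f)$, and suppose that $M>0$. At any state, $z,w\le u:=\zeta+M$, so $v$ is at most (5). We claim that
$$S(z)\,[z+L(u-z)]\ge F(\zeta)+\ell M.\tag{6}$$

If $z\ge\zeta$, the bracket is at least $\zeta+M$ and $S(z)\ge S(\zeta)\ge\ell$, which gives (6).

If $z<\zeta$, the lower bound gives $F(z)\ge F(\zeta_-)\ge F(\zeta)/2$, so $S(z)\ge S(\zeta)/2$. By (4) and $L\ge2(\eta+1)$,
$$F(\zeta)-F(z)\le LS(z)(\zeta-z),$$
which again gives (6).

Using $1/\theta\ge L$ and (6) in (5), we get $v\le f+(1-\varepsilon)M$ at every state. This contradicts the definition of $M$. Thus $v\le f$, and so $z\le\zeta_+$. ∎

**Proof of Theorem V.6.** For part 1, the map
$$\zeta\mapsto\mathbb E[\Psi_{x'}(\zeta(x'))\mid x]$$
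is a contraction on the bounded nonnegative functions of the price history. It does not involve $D_B$. Its fixed point $\zeta$ is positive and is both a lower and an upper barrier. By Lemma C.1, every equilibrium has $z=\zeta$ and $h=S(\zeta)$.

Conversely, under $h=S(\zeta)$ the function $f=\Psi(\zeta)$ solves (3) with $z=w=\zeta$. So this allocation is an equilibrium.

For part 2, we have $\Psi_x(\zeta_\pm)=\zeta_\pm\mp\gamma\delta k/W$. The drift hypothesis therefore makes $\zeta_-$ a lower barrier and $\zeta_+$ an upper barrier. Both are bounded because $F(z)\ge\ell z$. Since $(1+\gamma)/(1-\gamma)\le2$, Lemma C.1 gives
$$\lambda=F(z)/\kappa\in[1-\gamma,1+\gamma].\qquad∎$$

**Proof of Corollary VI.1.** The clearing power lies in $[1/(20e),e/20]\subset(2\ell,1/4]$. For $t\le1/(\eta\sigma)$ we have $\sigma^2t\le1/2$. The density of $\tanh(\sigma Z_t)$ at the point $\tanh u$ is
$$\frac{e^{-u^2/(2\sigma^2t)}\cosh^2u}{\sigma\sqrt{2\pi t}}\le\frac1{\sigma\sqrt t},$$
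because $\cosh^2u\le e^{u^2}$. So Theorem V.2 applies at the initial state.

For the stream rule, uniqueness is part 1 of Theorem V.6. Put $\alpha=1/(\eta+1)\le1/2$ and $\gamma=18\sigma^2\le0.18$. Neither truncation in $S$ is active at $\zeta_\pm$, so
$$\zeta_\pm=g_\pm(\sigma Z),\qquad g_\pm(u)=\big((1\pm\gamma)e^{\tanh u}\big)^\alpha.$$
Using $|\tanh'|\le1$ and $|\tanh''|\le0.77$,
$$|g_\pm''|\le\sqrt{1.18e}\,(\alpha^2+0.77\alpha)\le2.4\alpha.$$
By Taylor's theorem, the expected one-round change of $\zeta_\pm$ is at most $1.2\alpha\sigma^2\delta$ in absolute value. The permitted change is $\gamma\delta k_-/W=9\alpha\sigma^2\delta/e^2$, which is larger. Part 2 of Theorem V.6 now applies. ∎

## Appendix D. Proofs of Lemma VII.1 and Theorem VII.2

**Proof of Lemma VII.1.** Let $\psi$ be the continuously differentiable function on $\mathbb R$ with $\psi(b)=b$ for $b\le\beta+1$, then $\psi''=-2(a-1)$ until $\psi'$ reaches 0, and constant afterwards. It is nondecreasing, with maximum
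$$\Delta=\beta+1+\frac1{4(a-1)}.$$
Put $u=\mathbf 1_A-\delta$, so that $\psi(b')\ge\psi(b+u)$.

If $b<\beta$, then $\psi(b+u)-\psi(b)=u$.

If $b\ge\beta$, an $A$-block has probability at most $\delta$, so $\mathbb Eu\le0$ and $\mathbb Eu^2\le\delta$. Since $0\le\psi'\le1$,
$$\mathbb E[\psi(b+u)-\psi(b)]\ge\psi'(b)\,\mathbb Eu-(a-1)\delta\ge\mathbb Eu-(a-1)\delta.$$

In both cases $\mathbb E\mathbf 1_A-a\delta\le\mathbb E[\psi(b')-\psi(b)]$. Sum this up to the stopping time and use $0\le\psi(b)\le\Delta$ for $b\ge0$. ∎

**Proof of Theorem VII.2.** Put $\underline v=1-1/L$ and
$$\xi=\delta\Big(\frac{h\,\mathbf 1[z<1]}{D_A}-k\Big).$$
Start from any state. Let $Y_t=G_t$ if no $B$-block before round $t$ was found at an offer $z\ge1$, and let $Y_t=0$ otherwise. Then $Y$ is adapted and nonincreasing, $Y_0=1$, and $\mathbb EY_t\to0$.

*First step: a one-round inequality.* We claim that
$$\mathbb E[Y_{t+1}(v_{t+1}-\underline v)\mid x_t]\le Y_t\,(v_t-\underline v+\xi_t/W).\tag{7}$$

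If $z_t<1$, then $Y_{t+1}=Y_t(1-\theta\mathbf 1_B)$. By (3), the left-hand side equals
$$Y_t\big(v-\underline v-\delta k/W+\underline v\,q\theta\big).$$
Now (7) follows from (2) and $\underline v\le1$.

If $z_t\ge1$, then $Y_{t+1}=Y_t(1-\mathbf 1_B)$. By (3), the left-hand side equals
$$Y_t\big(v-\underline v-\delta k/W-q\,[(1-\theta)z-\underline v]\big).$$
The square bracket is nonnegative because $\theta\le1/L$, so (7) holds again.

*Second step: summation.* Summing (7) over $t<n$ gives
$$v_0-\underline v\ \ge\ \mathbb E[Y_n(v_n-\underline v)]-\frac1W\,\mathbb E\sum_{t<n}Y_t\xi_t.\tag{8}$$
The first term on the right tends to zero because $v$ is bounded.

In part 1, $z<1$ implies $h\le m\le kD_A$, so $\xi\le0$ everywhere. Hence $v_0\ge\underline v$.

In part 2, $z<1$ implies $h\le m$, and therefore $h\le(k_-/a)(1-h)$. So at every state
$$\xi\le\frac{k_-}{a}\Big(\frac{(1-h)\delta}{D_A}-a\delta\Big).$$
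The envelope gives $\mathbb E\sum_{t<T}\xi_t\le k_-\Delta/a\le K\Delta$ for every bounded stopping time $T$.

For $r\in(0,1)$, let $T_r$ be the smaller of $n$ and the first $t$ with $Y_t\le r$. Since $Y$ is nonincreasing,
$$\mathbb E\sum_{t<n}Y_t\xi_t=\int_0^1\mathbb E\sum_{t<T_r}\xi_t\,dr\le K\Delta.$$
By (8) and $W=LK$, we get $v_0\ge\underline v-\Delta/L$.

The starting state was arbitrary, and $z(x)$ is a conditional expectation of $v(x')$. The same bounds therefore hold for $z$ at every state. A miner whose threshold is below the bound always mines $B$. ∎
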